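# Adaptive kernel predictors at finite width: dimension-free bounds for deep Bayesian networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Lauditi, Bordelon and Pehlevan derived a min-max problem for the kernels of an infinitely wide, feature-learning Bayesian network trained on a fixed data set. Large deviation theorems have since justified this limit, again for fixed inputs and with no error term. We prove that the same min-max problem describes networks of finite width $N$, with an error that does not depend on the inputs, their number or their dimension. At any fixed depth the error is $O((\log N/N)^{1/2})$ for bounded Lipschitz activations, and $O((\log N/N)^{1/4})$ for a class that contains ReLU. The constant is polynomial in the total weight of the likelihood. The bound covers the free energy, the kernels of all layers and the test predictor, and it assumes neither convexity of the action nor uniqueness of its minimizer. We also show that both exponents are optimal in the underlying Laplace principle. The slower rate for ReLU is caused by rare neurons with very large weights.

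## 1. Introduction

Infinite-width limits are useful to the extent that they describe networks one could build. This is a delicate matter for feature learning, where the limiting kernel is fitted to the data. A kernel on $P$ examples has of order $P^2$ entries, while a layer of width $N$ can only produce a kernel of rank $N$. When $P$ exceeds $N$, a saddle point computed over all kernels might therefore say little about the network.

Lauditi, Bordelon and Pehlevan (2025) considered Bayesian networks in the mean-field parameterization. Sending $N\to\infty$ at fixed $P$, they obtained the predictor

$$
f(x)=\beta\sum_{\mu=1}^P\Delta_\mu\,\Phi^L(x,x_\mu),
\tag{1}
$$

where the $\Delta_\mu$ are error signals and the *adaptive Neural Bayesian Kernel* (aNBK) $\Phi^L$ solves a min-max problem. We ask how wide a network must be for this description to hold. With the likelihood normalized per example, we find that the required width does not grow with the data set.

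Our contributions are the following.

1. We prove a non-asymptotic Laplace principle for the joint law of all layer kernels. It is uniform over finite input sets of any size and dimension, and it allows non-smooth and unbounded activations (Theorem 1).
2. We deduce that a posterior sample is close to a near-minimizer of the aNBK action, and that it predicts as the corresponding kernel machine does. This holds for every smooth convex loss (Theorem 2).
3. We show that the exponent $1/2$ in Theorem 1 cannot be improved for $\tanh$, and that the exponent $1/4$ cannot be improved for ReLU (Theorem 3).

### 1.1. Related works

**Kernel descriptions of wide networks.** Lazy limits produce kernels that do not depend on the labels (Neal, 1996; Jacot et al., 2018). Label-dependent Bayesian kernels were derived by Seroussi et al. (2023), Yang et al. (2023), Fischer et al. (2024) and Lauditi et al. (2025). We use the scaling and the action of the last of these works.

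**Large deviations.** Large deviation principles for deep Gaussian networks were proved for bounded activations by Macci, Pacchiarotti and Torrisi (2026), and for the covariance process by Andreis et al. (2026). Vogel (2024) studied ReLU, and Macci et al. (2026) treated all Lipschitz activations on compact input sets. Papagiannouli et al. (2026) derived the posterior rate function and the resulting selection of a kernel. These results fix the input set before taking the limit and give no rate. Our limiting functional is the same as theirs. The new content is the error bound, its uniformity over data and its optimality.

**Finite-width guarantees.** For one hidden layer with bounded neurons and a smooth convex loss, the particle approximation error is $O(1/N)$ (Chen et al., 2022; Nitanda, 2024). That rate is better than ours, but it relies on convexity, which is not available at larger depth.

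The closest work on deep networks is Vaintrob and Hänni (2026). For bounded activations on the Boolean cube, they compress an infinite-width solution to a network of width polynomial in the input dimension. They conclude that the same targets are learnable at both widths, up to polynomial slack. We compare the finite and infinite posteriors themselves, with a vanishing additive error and no dependence on the dimension.

**Methods.** We use the entropy representation of Dupuis and Ellis (1997), Gaussian interpolation, the regularization of Lasry and Lions (1986), and Maurey's sampling argument (Pisier, 1981). Proving regularity of the *finite*-particle value function is a strategy from mean-field control (Cardaliaguet et al., 2022). A Gaussian comparison controlled by operator norms of the weights also appears in Vaintrob and Hänni (2026). Outlier neurons in ReLU posteriors were described by van Meegen and Sompolinsky (2025), and Baglioni et al. (2026) split a layer into a bulk and a condensate in the standard scaling. Our ReLU lower bound is related to the problem of approximating a ball by zonotopes (Bourgain et al., 1989).

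## 2. Preliminaries

**Inputs and norms.** Let $\mathcal X$ be a finite list of vectors in $\mathbb R^D$, with positive probability weights $\rho$. A *kernel* is a positive semidefinite matrix indexed by $\mathcal X$. For a function $g$ on $\mathcal X$, scalar or vector valued, and a matrix $K$, put

$$
\|g\|^2=\sum_x\rho(x)|g(x)|^2,\qquad \|K\|^2=\sum_{x,x'}\rho(x)\rho(x')K(x,x')^2 .
$$

For a kernel, put $\sigma_K(x)=K(x,x)^{1/2}$ and $\tau(K)=\|\sigma_K\|$, so that $\|K\|\le\tau(K)^2$. For a tuple $\boldsymbol\Phi=(\Phi^1,\dots,\Phi^L)$, put $\|\boldsymbol\Phi\|^2=\sum_\ell\|\Phi^\ell\|^2$. The input kernel is $\Phi^0(x,x')=x\cdot x'/D$. Our only assumption on the inputs is $\tau(\Phi^0)\le1$.

**Network.** There are $L$ hidden layers of width $N\ge3$, and all weights are independent standard Gaussians under the prior:

$$
h^1(x)=\frac{W^{0}x}{\sqrt D},\qquad h^{\ell+1}(x)=\frac{W^\ell\phi(h^\ell(x))}{\sqrt N},\qquad f_N(x)=\frac{w\cdot\phi(h^L(x))}{\gamma_0N}.
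$$

The layer kernels are $\Phi_N^\ell(x,x')=\phi(h^\ell(x))\cdot\phi(h^\ell(x'))/N$. Given the earlier layers, the $N$ coordinates of $h^\ell$ are independent with law $\mathcal N(0,\Phi_N^{\ell-1})$.

**Activation.** For some $\kappa\ge1$, we assume that $\phi$ is $\kappa$-Lipschitz and that $|\phi-\phi_\infty|\le\kappa$, where $\phi_\infty(t)=a_+\max(t,0)+a_-\min(t,0)$. This covers ReLU, leaky ReLU, GELU, softplus, $\tanh$ and erf. The activation is bounded exactly when $\phi_\infty=0$. Set

$$
\varepsilon_N=\begin{cases}(\log N/N)^{1/2}&\text{if $\phi$ is bounded},\\ (\log N/N)^{1/4}&\text{otherwise.}\end{cases}
$$

**Layer cost.** Maximizing over one dual kernel in the aNBK action gives

$$
I(\Phi\mid K)=\sup_{\hat\Phi}\Big\{-\tfrac12\operatorname{Tr}\Phi\hat\Phi-\log\mathbb E_{h\sim\mathcal N(0,K)}\,e^{-\frac12\phi(h)^\top\hat\Phi\phi(h)}\Big\}.
\tag{2}
$$

The single-site integral is normalized, as in Appendix A of Lauditi et al. (2025). We write $\mathcal I(\boldsymbol\Phi)=\sum_{\ell=1}^LI(\Phi^\ell\mid\Phi^{\ell-1})$.

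## 3. Adaptive kernel limits at finite width

### 3.1. Free energy

For a function $G$ of $L$ kernels, define

$$
F_N(G)=-\frac1N\log\mathbb E\,e^{-NG(\boldsymbol\Phi_N)},\qquad F_\infty(G)=\inf_{\boldsymbol\Phi}\{\mathcal I(\boldsymbol\Phi)+G(\boldsymbol\Phi)\},
$$

where the expectation is over the prior.

**Theorem 1.** *Let $G$ be $\Lambda$-Lipschitz for $\|\cdot\|$, with values in $[0,B]$. Then*

$$
|F_N(G)-F_\infty(G)|\le C\varepsilon_N,\qquad C=(2+\kappa+B+\Lambda)^{c(L)},
$$

*where $c(L)$ depends only on $L$. In particular, $C$ does not depend on $\mathcal X$, $\rho$ or $D$.*

*Proof sketch.* We send the layers to infinite width one at a time. The layers above the one being replaced enter only through their free energy, viewed as a function of the kernel they receive. The Jacobians of the finite network show that this function is Lipschitz up to an error $N^{-1/2}$ (Appendix B). For a single layer, the chain rule for entropy reduces the comparison to a martingale estimate in a Hilbert space. If $\phi$ is unbounded, neurons of size greater than $R$ are treated separately at a cost $1/R$, while the others fluctuate by $R\sqrt{\log N/N}$ (Appendix C). The induction is completed in Appendix D. ∎

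### 3.2. aNBK

Let $\mathcal X$ consist of training inputs $x_1,\dots,x_P$, each of weight $1/(2P)$, and any test inputs of total weight $1/2$. Let the losses $l_\mu:\mathbb R\to[0,\infty)$ be convex and $C^2$, with $l_\mu''\le1$ and $l_\mu(0)\le1$. The squared loss $\frac12(f-y_\mu)^2$ and the logistic loss both qualify when $|y_\mu|\le1$.

The posterior has density

$$
Z_N^{-1}\exp\Big(-\beta\gamma_0^2N\sum_{\mu=1}^Pl_\mu(f_N(x_\mu))\Big)
$$

with respect to the prior. We call $b=\beta P$ the total weight of the likelihood. It is the inverse temperature attached to the mean training loss.

For a kernel $\Phi$ with reproducing kernel norm $\|\cdot\|_\Phi$, let

$$
G_0(\Phi)=\gamma_0^2\min_f\Big\{\tfrac12\|f\|_\Phi^2+\beta\sum_\mu l_\mu(f(x_\mu))\Big\}.
$$

The minimizer $f_\Phi$ is the kernel machine (1) with kernel $\Phi$ and $\Delta_\mu=-l_\mu'(f_\Phi(x_\mu))$. Define

$$
S(\boldsymbol\Phi)=\mathcal I(\boldsymbol\Phi)+G_0(\Phi^L),\qquad S_\star=\inf S .
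$$

For the squared loss, $G_0(\Phi)=\frac{\gamma_0^2}{2}y^\top(\beta^{-1}\mathrm{Id}+\Phi_{\rm tr})^{-1}y$, where $\Phi_{\rm tr}$ is the training block. Thus $S$ is the aNBK action after its inner maximization, and $S_\star$ is the min-max value.

**Theorem 2.** *Let $C=(2+\kappa+b+\gamma_0+\gamma_0^{-1})^{c(L)}$. For all $P$, $D$ and $N\ge3$:*

*(i) $\big|-N^{-1}\log Z_N-S_\star\big|\le C\varepsilon_N$.*

*(ii) Let $1\le u\le N$ and $\varepsilon=C(\varepsilon_N+\sqrt{u/N})$. With posterior probability at least $1-3e^{-u}$, there is a tuple $\boldsymbol\Phi$, depending on the sample, such that*

$$
S(\boldsymbol\Phi)\le S_\star+\varepsilon,\qquad \|\boldsymbol\Phi_N-\boldsymbol\Phi\|\le\varepsilon,\qquad \|f_N-f_{\Phi^L}\|\le\varepsilon .
$$

*Proof sketch.* Integrating out the readout produces the weight $e^{-NG_0}$, times a factor whose effect is bounded independently of $N$. We apply Theorem 1 to $G_0$, and then to $G_0$ minus a Lipschitz measure of the distance to optimality. The ratio of the two partition functions bounds an exponential moment of that distance. The details are in Appendix D. ∎

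The root mean square test errors of the network and of the kernel machine therefore differ by at most $\sqrt2\,\varepsilon$. A width polynomial in $b$ and $1/\varepsilon$ suffices, even if the training set is the whole Boolean cube.

For fixed data, $S$ has compact sublevel sets (Appendix D.3). Posterior samples then approach the set of exact minimizers as $N\to\infty$. When the minimizer is unique, this recovers the limit stated by Lauditi et al.

## 4. Shallow networks that attain the rates

Both exponents of Theorem 1 are already forced by one hidden layer.

**Theorem 3.** *Let $L=1$.*

*(i) Let $\phi=\tanh$. There is $c>0$ such that, for all large $N$, some input set and some $G$ with $B=\Lambda=1$ satisfy $F_N(G)-F_\infty(G)\ge cN^{-1/2}$.*

*(ii) Let $\phi$ be ReLU and let $\delta>0$. There are constants $B,\Lambda,c>0$, depending only on $\delta$, such that, for all large $N$, some input set and some $\Lambda$-Lipschitz $G$ with values in $[0,B]$ satisfy $F_N(G)-F_\infty(G)\ge cN^{-1/4-\delta}$.*

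*Proof sketch.* Part (i) follows from the rank of the finite-width kernel. In part (ii), the limit places a finite share of the kernel on a vanishing fraction of neurons, spread over a sphere of directions. A finite network can imitate this with $n$ neurons of size $\sqrt{N/n}$. It then pays about $n^{-1/2}$ for discretizing the sphere, and about $\sqrt{n/N}$ because these neurons are also active on other inputs. The two costs balance at $n=\sqrt N$. The proof is in Appendix E. ∎

## 5. Discussion

The aNBK min-max problem was derived for width much larger than sample size. Theorems 1 and 2 show that it remains accurate for any ratio of the two. In our bounds, the required width is governed by the total weight of the likelihood.

The results have several limits. The constants are polynomial in $b=\beta P$, so if $\beta$ is held fixed instead of $b$, they cover $P$ only up to a power of $N$ that depends on the depth. Theorem 2 locates the posterior near the approximate minimizers of $S$, and a rate of convergence to one particular minimizer would need a growth condition on $S$. Theorem 3 concerns the full class of Lipschitz functionals, so faster rates may hold for the squared loss alone. Finally, we treat the Bayesian predictor only, and not the gradient-flow predictor of Lauditi et al.

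---

## A. Kernels, sampling and entropy

In Appendices A–D, $C$ denotes a quantity bounded by a polynomial in the parameters of the statement being proved. The polynomial depends only on $L$ and may change from line to line.

### A.1. A distance between kernels

Define the metric

$$
d(K,K')=\min\{1,\ \|K-K'\|+\|\sigma_K-\sigma_{K'}\|\}.
$$

Since $\sigma_{K_1+K_2}$ is the Euclidean norm of $(\sigma_{K_1},\sigma_{K_2})$,

$$
d(K_1+K_2,K_1'+K_2')\le d(K_1,K_1')+d(K_2,K_2').
\tag{3}
$$

If $K$ and $K'$ are the Gram kernels of functions $a$ and $a'$ from $\mathcal X$ into one Hilbert space, then

$$
d(K,K')\le(2+2\tau(K'))\,\|a-a'\|.
\tag{4}
$$

Indeed, we may assume $\|a-a'\|\le1$. Then we use $\|K-K'\|\le(\|a\|+\|a'\|)\|a-a'\|$ and $\|\sigma_K-\sigma_{K'}\|\le\|a-a'\|$. In particular, $d(K,0)\le2\tau(K)$.

**Lemma 4.** *Let $a_1,\dots,a_n:\mathcal X\to\mathbb R$ be adapted to a filtration $(\mathcal F_i)$, with $|a_i|\le\bar a$ for a deterministic function $\bar a$. Put $K=\frac1n\sum_ia_i^{\otimes2}$ and $\bar K=\frac1n\sum_i\mathbb E[a_i^{\otimes2}\mid\mathcal F_{i-1}]$. Then*

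$$
\mathbb E\,d(K,\bar K)\le\frac{\|\bar a\|}{\sqrt n}\Big(\sqrt{\mathbb E\,\tau(K)^2}+\sqrt{1+2\log(1+n)}\Big).
$$

*Proof.* Orthogonality of martingale increments gives

$$
\mathbb E\|K-\bar K\|^2\le n^{-2}\sum_i\mathbb E\|a_i\|^4\le\|\bar a\|^2\,\mathbb E\tau(K)^2/n .
$$

Fix $x$ with $\bar a(x)>0$. Let $X_k=\sum_{i\le k}a_i(x)^2/\bar a(x)^2$, and let $\bar X_k$ be its compensator. The increments of $X$ lie in $[0,1]$, so their conditional variances are at most $\bar X_k-\bar X_{k-1}$. As $\bar X$ is predictable and increasing,

$$
\mathbb E\frac{(X_n-\bar X_n)^2}{1+\bar X_n}\le\mathbb E\sum_k\frac{\bar X_k-\bar X_{k-1}}{1+\bar X_k}\le\log(1+n).
$$

For $s,t\ge0$ we have $(\sqrt s-\sqrt t)^2\le1+2(s-t)^2/(1+t)$. To see this, bound the left side by $(s-t)^2/t$ if $t\ge1$, and by $|s-t|$ otherwise. Hence

$$
\mathbb E(\sigma_K(x)-\sigma_{\bar K}(x))^2\le\bar a(x)^2\,(1+2\log(1+n))/n .
$$

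Summing against $\rho$ finishes the proof. ∎

### A.2. The layer cost as an entropy

Write $K=AA^\top$, so that one neuron is $Aw$ with $w$ drawn from the standard Gaussian law $\pi_0$. Note that $|(Aw)(x)|\le\sigma_K(x)|w|$. For a law $q$ of $w$, put

$$
H(q)=\mathrm{KL}(q\,\|\,\pi_0),\qquad\Phi(q)=\int\phi(Aw)^{\otimes2}\,dq .
$$

We use the Gibbs variational principle, $\log\int e^g\,d\pi=\sup_q\{\int g\,dq-\mathrm{KL}(q\|\pi)\}$. It implies that laws with $H(q)<\infty$ have finite second moments.

We measure the size of a neuron as follows. Let $\xi(x)=(Aw)(x)/\sigma_K(x)$, with $\xi(x)=0$ when $\sigma_K(x)=0$. Put $\bar\sigma=1+\sigma_K$ and $\tilde\rho=\rho\bar\sigma^2/\|\bar\sigma\|^2$, and define

$$
s(w)^2=\log\sum_x\tilde\rho(x)\,e^{\xi(x)^2/4}.
$$

Then $\int e^{s^2}d\pi_0\le\sqrt2$, and therefore

$$
\int s^2\,dq\le1+H(q).
\tag{5}
$$

Also $|\phi((Aw)(x))|\le\kappa\bar\sigma(x)\max(1,|\xi(x)|)$. By Jensen's inequality,

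$$
\|\phi(Aw)\|^2\le\kappa^2\|\bar\sigma\|^2(1+4s(w)^2).
\tag{6}
$$

**Lemma 5.**

*(a) If $H(q)<\infty$ and $\nu$ is a finite measure with finite second moment, then*

$$
I\Big(\Phi(q)+\int\phi_\infty(Am)^{\otimes2}d\nu(m)\ \Big|\ K\Big)\le H(q)+\frac12\int|m|^2d\nu .
$$

*(b) If $I(\Phi\mid K)<\infty$, there are laws $q_j$ with $\Phi(q_j)\to\Phi$ and $H(q_j)\to I(\Phi\mid K)$.*

*(c) $\tau(\Phi)^2\le\kappa^2(1+\tau(K))^2(5+4I(\Phi\mid K))$.*

*Proof.* Let $\psi(\Theta)=\log\int e^{\phi(Aw)^\top\Theta\phi(Aw)}d\pi_0$. By (2), $I(\cdot\mid K)$ is the convex conjugate of $\psi$. By the Gibbs principle,

$$
\psi(\Theta)=\sup_q\{\operatorname{Tr}\Theta\Phi(q)-H(q)\}.
$$

Suppose $\psi(\Theta)<\infty$. Take $q=\mathcal N(tm,\mathrm{Id})$, divide by $t^2$ and let $t\to\infty$. This gives $\phi_\infty(Am)^\top\Theta\,\phi_\infty(Am)\le|m|^2/2$. Integrating against $\nu$ and adding $\operatorname{Tr}\Theta\Phi(q)-\psi(\Theta)\le H(q)$ proves (a).

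The display also says that $\psi$ is the conjugate of the proper convex function $\Phi\mapsto\inf\{H(q):\Phi(q)=\Phi\}$. By the Fenchel–Moreau theorem, $I(\cdot\mid K)$ is the lower semicontinuous envelope of that function, which is (b). Part (c) follows from (b), (5) and (6). ∎

Note that $I\ge0$ and $I(\Phi(\pi_0)\mid K)=0$.

### A.3. Norms of the weights after tilting

Let $Q$ have density at most $e^{NB}$ with respect to a standard Gaussian measure. Let $Y\ge0$ be $N^{-1/2}$-Lipschitz, with Gaussian mean at most $2$. Gaussian concentration gives

$$
Q(Y>2+t)\le e^{NB-Nt^2/2},\qquad\text{hence}\qquad\mathbb E_QY^k\le c_k(1+B)^{k/2}.
\tag{7}
$$

This applies to $\|W\|_{\rm op}/\sqrt N$ for an $N\times N$ weight matrix. It also applies to $\|h\|/(\tau(K)\sqrt N)$ when $h:\mathcal X\to\mathbb R^N$ has independent $\mathcal N(0,K)$ coordinates.

Consider $n\le L$ layers whose first preactivation is such an $h$. Let $a^j(x)\in\mathbb R^N$ be the activations in layer $j$, and let $\Phi^j$ be their kernel. Given the weights, $a^j(x)$ depends on $h$ only through $h(x)$. Put

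$$
M=\kappa^n\prod_W\max(1,\|W\|_{\rm op}/\sqrt N),\qquad\Gamma^2=\sum_{j\le n}\tau(\Phi^j)^2,
$$

where the product runs over the $n-1$ matrices between these layers. The map $h(x)\mapsto a^j(x)$ is $M$-Lipschitz. If $|\phi(0)|\le2\kappa$, then also $\tau(\Phi^j)\le M(2n+\|h\|/\sqrt N)$.

By (7) and Hölder's inequality, every fixed moment of $M$ and $\Gamma$ under $Q$ is bounded by a polynomial in $\kappa$, $B$ and $\tau(K)$.

## B. Dependence of a finite network on its input kernel

**Proposition 6.** *Let $G$ be a $\Lambda$-Lipschitz function of $n\le L$ kernels, with values in $[0,B]$. For the network of Appendix A.3, put $F(K)=-N^{-1}\log\mathbb E\,e^{-NG(\Phi^1,\dots,\Phi^n)}$. Then $F$ is continuous, and whenever $\tau(K')\le r$,*

$$
|F(K)-F(K')|\le C\,\big(d(K,K')+N^{-1/2}\big),
$$

*with $C$ polynomial in $\kappa,B,\Lambda,r$.*

*Proof.* Continuity follows by bounded convergence. Since $0\le F\le B$, we may assume $d(K,K')<1$. Then $\tau(K)\le r+1$.

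**Smoothing.** We may assume that $\phi$ is smooth, with bounded derivatives and $|\phi(0)|\le2\kappa$. To see this, mollify $\phi$ and pass to the limit at fixed $N$. The bounds below use no derivative of $\phi$ beyond the first.

Extend $G$ to all tuples of symmetric matrices, keeping its range and its Lipschitz constant. Lasry and Lions (1986) show that, on a Hilbert space,

$$
G_\eta(z)=\sup_{y}\inf_{y'}\Big\{G(y')+\frac{\|y-y'\|^2}{4\eta}-\frac{\|z-y\|^2}{2\eta}\Big\}
$$

has an $\eta^{-1}$-Lipschitz gradient. This function is $\Lambda$-Lipschitz, takes values in $[0,B]$, and is within $\eta\Lambda^2$ of $G$. Take $\eta=N^{-1/2}$ and mollify slightly. At the price of changing $F$ by $CN^{-1/2}$, we may thus assume that $G$ is smooth, with $\|\nabla G\|\le\Lambda$ and $\|\nabla^2G\|_{\rm op}\le\sqrt N$.

**First derivatives.** Write $z(h)=(\Phi^1,\dots,\Phi^n)$ and $U=-NG(z(h))$. Let $J^j(x)=\partial a^j(x)/\partial h(x)$, so that $\|J^j(x)\|_{\rm op}\le M$. The derivative of $z$ in a direction $v:\mathcal X\to\mathbb R^N$ is

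$$
z'[v]^j(x,x')=\frac1N\Big(J^j(x)v(x)\cdot a^j(x')+a^j(x)\cdot J^j(x')v(x')\Big).
\tag{8}
$$

Hence $\|z'[v]\|\le2M\Gamma\|v\|/\sqrt N$. Define $g$ by $\partial U/\partial h_i(x)=\rho(x)g_i(x)$. Then

$$
\|g\|\le2\Lambda M\Gamma\sqrt N .
\tag{9}
$$

Along each of the two paths below, $Q$ denotes the measure tilted by $e^U$. Its density is at most $e^{NB}$.

**Matching the variances.** Write $K(x,x')=\sigma_K(x)\sigma_K(x')\Xi(x,x')$ with $\Xi$ a correlation matrix, and put $K''(x,x')=\sigma_{K'}(x)\sigma_{K'}(x')\Xi(x,x')$. Interpolate between them by

$$
h_t=\big((1-t)\sigma_K+t\sigma_{K'}\big)\xi,
$$

where $\xi$ has independent $\mathcal N(0,\Xi)$ coordinates. By (9) and (7), the derivative of the free energy in $t$ has absolute value at most

$$
N^{-1}\,\mathbb E_Q\big[\|g\|\,\|(\sigma_{K'}-\sigma_K)\xi\|\big]\le C\|\sigma_K-\sigma_{K'}\|.
$$

So $|F(K)-F(K'')|\le Cd(K,K')$. Moreover $\|K-K''\|\le2(r+1)\|\sigma_K-\sigma_{K'}\|$. The matrix $E=K'-K''$ therefore has zero diagonal and satisfies $\|E\|\le Cd(K,K')$.

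**Matching the correlations.** Write $\partial_{ix}=\partial/\partial h_i(x)$. Gaussian integration by parts gives

$$
\frac{d}{dt}F(K''+tE)=-\frac1{2N}\,\mathbb E_Q\sum_{x\ne x'}E(x,x')\sum_i\big(\partial_{ix}U\,\partial_{ix'}U+\partial_{ix}\partial_{ix'}U\big).
$$

The sum under the expectation has three parts.

1. The products of first derivatives contribute at most $\|E\|\|g\|^2\le4N\Lambda^2M^2\Gamma^2\|E\|$.

2. The second derivatives of $U$ contain a term $-N\langle\nabla G,\partial_{ix}\partial_{ix'}z\rangle$. For $x\ne x'$, the matrix $\sum_i\partial_{ix}\partial_{ix'}\Phi^j$ vanishes outside the entries $(x,x')$ and $(x',x)$. There it equals $N^{-1}\operatorname{Tr}J^j(x)^\top J^j(x')$, which is at most $M^2$ in absolute value. By Cauchy–Schwarz, this part contributes at most $2N\sqrt n\,\Lambda M^2\|E\|$.

3. The remaining term is $-N\nabla^2G[\partial_{ix}z,\partial_{ix'}z]$. Since $E$ has zero diagonal, we may sum it over all pairs $x,x'$. The result is the difference of two quantities of the form $N\,\mathbb E_v\nabla^2G[z'[v],z'[v]]$, where $v$ is an auxiliary Gaussian with independent $\mathcal N(0,K')$ or $\mathcal N(0,K'')$ coordinates. In both cases,
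$$
\mathbb E_v\big(J^j(x)v(x)\cdot a^j(x')\big)^2\le\sigma_{K'}(x)^2M^2|a^j(x')|^2 .
$$
So (8) gives $\mathbb E_v\|z'[v]\|^2\le4r^2M^2\Gamma^2/N$, and this part contributes at most $8\sqrt N\,r^2M^2\Gamma^2$.

Dividing by $2N$ and using the moment bounds of Appendix A.3, we obtain $|F(K')-F(K'')|\le C(\|E\|+N^{-1/2})$. ∎

## C. A single layer

Fix $K=AA^\top$ with $\tau(K)\le r$, and let $\hat q$ be the empirical measure of $w_1,\dots,w_N$. For a function $V$ of one kernel, put

$$
T_NV(K)=-\frac1N\log\int e^{-NV(\Phi(\hat q))}\,d\pi_0^{\otimes N},\qquad TV(K)=\inf_\Phi\{I(\Phi\mid K)+V(\Phi)\}.
$$

**Proposition 7.** *Let $V$ be continuous, with values in $[0,B]$. Suppose that*

$$
|V(\Phi)-V(\Phi')|\le C\,\big(d(\Phi,\Phi')+N^{-1/2}\big)
\tag{10}
$$

*for all kernels $\Phi,\Phi'$, with $C$ polynomial in $\tau(\Phi')$ and the parameters. Then $|T_NV(K)-TV(K)|\le C\varepsilon_N$.*

We write $T_NV$ and $TV$ for the two values. Both lie in $[0,B]$. The Gibbs principle gives

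$$
T_NV=\min_Q\Big\{\frac1N\mathrm{KL}(Q\,\|\,\pi_0^{\otimes N})+\mathbb E_QV(\Phi(\hat q))\Big\}.
\tag{11}
$$

For the optimal $Q$, let $q_i$ be the conditional law of $w_i$ given $w_1,\dots,w_{i-1}$, and put $\bar q=\frac1N\sum_iq_i$. The chain rule and the convexity of relative entropy give

$$
B\ge T_NV\ge\mathbb E_Q\big[H(\bar q)+V(\Phi(\hat q))\big].
\tag{12}
$$

For the opposite inequality, Lemma 5(b) and the continuity of $V$ provide a law $p$ with

$$
H(p)+V(\Phi(p))\le TV+1/N.
\tag{13}
$$

In particular, $H(p)\le B+1$.

### C.1. Bounded activations

Apply Lemma 4 with $a_i=\phi(Aw_i)$ and $\bar a=\kappa$. It gives $\mathbb E_Q\,d(\Phi(\hat q),\Phi(\bar q))\le C\varepsilon_N$. By Lemma 5(a), $H(\bar q)+V(\Phi(\bar q))\ge TV$. So (10) and (12) give $T_NV\ge TV-C\varepsilon_N$.

Taking $Q=p^{\otimes N}$ in (11), and using Lemma 4, (10) and (13), gives $T_NV\le TV+C\varepsilon_N$.

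### C.2. Separating the outliers

Now let $\phi$ be unbounded. Put $R=1/\varepsilon_N$, so that $R\sqrt{\log N/N}=1/R$. We may assume $R\ge2$, since otherwise the claim is trivial.

The outliers form the set $O=\{w:s(w)>R\}$. By (5),

$$
q(O)\le(1+H(q))/R^2 .
\tag{14}
$$

Let $m(w)$ minimize $\frac12|m|^2+\frac R2\|A(w-m)\|^2$, and let $\mathcal C(w)$ be the minimum value. The matrix $\Sigma=A^\top\operatorname{diag}(\rho)A$ has trace at most $r^2$, and $\mathcal C(w)=\frac12w^\top R\Sigma(\mathrm{Id}+R\Sigma)^{-1}w$. Therefore

$$
\int e^{\mathcal C}\,d\pi_0=\det(\mathrm{Id}+R\Sigma)^{1/2}\le e^{Rr^2/2}.
\tag{15}
$$

For a law $q$, define the bulk, outlier and condensate kernels

$$
\Phi_{\rm b}(q)=\int_{O^c}\phi(Aw)^{\otimes2}dq,\qquad\Phi_{\rm o}(q)=\int_O\phi(Aw)^{\otimes2}dq,\qquad\Phi_{\rm c}(q)=\int_O\phi_\infty(Am(w))^{\otimes2}dq .
$$

Define also

$$
\mathrm{cost}(q)=\frac12\int_O|m(w)|^2dq,\qquad\mathrm{err}(q)^2=\int_O\|A(w-m(w))\|^2dq,
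$$

and let $q^\flat=q|_{O^c}+q(O)\,\pi_0(\cdot\mid O^c)$. Then $\int_O\mathcal C\,dq=\mathrm{cost}(q)+\frac R2\mathrm{err}(q)^2$ and $\tau(\Phi_{\rm c}(q))^2\le2\kappa^2r^2\,\mathrm{cost}(q)$. From (3), (4) and (6),

$$
\begin{aligned}
d(\Phi_{\rm b}(q),\Phi(q^\flat))&\le C\,q(O)^{1/2},\\
d(\Phi_{\rm o}(q),\Phi_{\rm c}(q))&\le C\big(1+\mathrm{cost}(q)\big)\big(\mathrm{err}(q)+q(O)^{1/2}\big).
\end{aligned}
\tag{16}
$$

**Entropy splits.** For every law $q$,

$$
H(q^\flat)+\int_O\mathcal C\,dq\le H(q)+C(1+H(q))/R .
\tag{17}
$$

To prove this, let $\delta=q(O)$, and let $q_0,q_1$ be the conditional laws of $q$ on $O^c$ and $O$. Their supports are disjoint, so

$$
H(q)=(1-\delta)H(q_0)+\delta H(q_1)-\mathsf h(\delta),
$$

where $\mathsf h(\delta)\le2\sqrt\delta$ is the binary entropy. Since $\pi_0(O)\le\sqrt2e^{-4}$, convexity gives $H(q^\flat)\le(1-\delta)H(q_0)+\delta$. By (15), $\int\mathcal C\,dq_1\le H(q_1)+Rr^2/2$. The left side of (17) is thus at most $H(q)+2\sqrt\delta+\delta(1+Rr^2/2)$, and (14) completes the proof.

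**The bulk concentrates.** Consider between $N/2$ and $N$ neurons, with empirical measure $\hat q$ and averaged conditional law $\bar q$. If $\mathbb EH(\bar q)\le C$, then

$$
\mathbb E\,d(\Phi_{\rm b}(\hat q),\Phi_{\rm b}(\bar q))\le C/R .
\tag{18}
$$

To prove this, put

$$
a_w(x)=\phi((Aw)(x))\,\mathbf 1\{w\notin O,\ |\xi(x)|\le4R\},
$$

so that $|a_w|\le4\kappa R\bar\sigma$. For $w\notin O$ we have $\sum_x\tilde\rho(x)e^{\xi(x)^2/4}\le e^{R^2}$. Hence

$$
\|\phi(Aw)-a_w\|^2\le\kappa^2\|\bar\sigma\|^2\sum_x\tilde\rho(x)\xi(x)^2\,\mathbf 1\{|\xi(x)|>4R\}\le\kappa^2\|\bar\sigma\|^2\,16R^2e^{-3R^2}\le C/R^2 .
$$

By (5) and (6), $\mathbb E\tau(\Phi_{\rm b}(\hat q))^2=\mathbb E\tau(\Phi_{\rm b}(\bar q))^2\le C$. By (4), replacing the features by $a_w$ moves each of the two kernels by at most $C/R$ in expected distance. By Lemma 4, the expected distance between the two truncated kernels is at most $CR\sqrt{\log N/N}=C/R$.

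### C.3. Lower bound on the free energy

Take the optimal $Q$. By (12), $\mathbb EH(\bar q)\le B$. Apply (17) to $\bar q$, and use $\mathbb E\int_O\mathcal C\,d\bar q=\mathbb E\int_O\mathcal C\,d\hat q$. Then (12) gives

$$
T_NV\ge\mathbb E\big[Y+V(\Phi(\hat q))\big]-C/R,\qquad Y=H(\bar q^\flat)+\mathrm{cost}(\hat q)+\tfrac R2\mathrm{err}(\hat q)^2 .
$$

On the event $Y\ge B$, we have $Y+V(\Phi(\hat q))\ge TV$.

On the event $Y<B$, put $\Phi'=\Phi(\bar q^\flat)+\Phi_{\rm c}(\hat q)$. Lemma 5 gives $I(\Phi'\mid K)\le H(\bar q^\flat)+\mathrm{cost}(\hat q)$ and $\tau(\Phi')\le C$. By (3), (10) and (16),

$$
\begin{aligned}
Y+V(\Phi(\hat q))\ge{}&TV+\tfrac R2\mathrm{err}(\hat q)^2-C\,\mathrm{err}(\hat q)\\
&-C\Big(d(\Phi_{\rm b}(\hat q),\Phi_{\rm b}(\bar q))+\bar q(O)^{1/2}+\hat q(O)^{1/2}+N^{-1/2}\Big).
\end{aligned}
$$

The two terms in $\mathrm{err}(\hat q)$ sum to at least $-C^2/(2R)$. By (14), $\mathbb E\hat q(O)=\mathbb E\bar q(O)\le(1+B)/R^2$. Taking expectations and using (18), we conclude that $T_NV\ge TV-C/R$.

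### C.4. Upper bound on the free energy

Take $p$ from (13). By (17), $H(p^\flat)$ and $\mathrm{cost}(p)$ are at most $C$. Let $n=\lceil N/R^2\rceil$, so that $n\le2N/R^2\le N/2$, and let $t^2=2N\,\mathrm{cost}(p)/n$.

Define a product law $Q$ as follows.

- The first $N-n$ neurons have law $p^\flat$.
- The other $n$ neurons are $tu_j+g_j$, where $g_j\sim\pi_0$. Independently of $g_j$, the unit vector $u_j$ is distributed as $m(w)/|m(w)|$ under the law proportional to $|m(w)|^2\mathbf 1_O\,dp$. If $\mathrm{cost}(p)=0$, then $t=0$ and $u_j$ is arbitrary.

By convexity, each neuron of the second group has relative entropy at most $t^2/2$. Therefore

$$
N^{-1}\mathrm{KL}(Q\,\|\,\pi_0^{\otimes N})\le H(p^\flat)+\mathrm{cost}(p).
$$

The first group lies in $O^c$. By (18), its normalized kernel is within expected distance $C/R$ of $\Phi(p^\flat)$. By (3) and (4), multiplying this kernel by $1-n/N$ moves it by at most $C\sqrt{n/N}\le C/R$ in expectation. By (14) and (16), $\Phi(p^\flat)$ is within $C/R$ of $\Phi_{\rm b}(p)$.

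The second group contributes $N^{-1}\sum_j\phi(A(tu_j+g_j))^{\otimes2}$. Compare this with

$$
\tilde\Phi=\frac1N\sum_{j=1}^n\phi_\infty(tAu_j)^{\otimes2}=\frac{2\,\mathrm{cost}(p)}n\sum_{j=1}^n\phi_\infty(Au_j)^{\otimes2}.
$$

We have $\|\phi(A(tu_j+g_j))-\phi_\infty(tAu_j)\|\le\kappa(1+\|Ag_j\|)$ and $\tau(\tilde\Phi)\le C$. By (4), the expected distance between the two kernels is at most $C\sqrt{n/N}\le C/R$.

The kernel $\tilde\Phi$ is an average of independent terms with mean $\Phi_{\rm c}(p)$, and its features are bounded by $C\sigma_K$. Lemma 4 gives

$$
\mathbb E\,d(\tilde\Phi,\Phi_{\rm c}(p))\le C\sqrt{\log N/n}\le C/R .
$$

Finally, $d(\Phi_{\rm c}(p),\Phi_{\rm o}(p))\le C(\mathrm{err}(p)+1/R)$ by (14) and (16).

Adding the two groups with (3), we obtain $\mathbb E_Q\,d(\Phi(\hat q),\Phi(p))\le C(\mathrm{err}(p)+1/R)$. Then (11), (10), (17) and (13) give

$$
T_NV\le TV-\tfrac R2\mathrm{err}(p)^2+C\,\mathrm{err}(p)+C/R\le TV+C/R .
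$$

This completes the proof of Proposition 7. ∎

## D. Multi-layer networks

### D.1. Proof of Theorem 1

Put $V_L^N=V_L=G$, and define backwards

$$
\begin{aligned}
V_{\ell-1}^N(\Phi^1,\dots,\Phi^{\ell-1})&=T_N\big[V_\ell^N(\Phi^1,\dots,\Phi^{\ell-1},\cdot)\big](\Phi^{\ell-1}),\\
V_{\ell-1}(\Phi^1,\dots,\Phi^{\ell-1})&=T\big[V_\ell(\Phi^1,\dots,\Phi^{\ell-1},\cdot)\big](\Phi^{\ell-1}).
\end{aligned}
$$

All these functions take values in $[0,B]$. The kernels form a Markov chain, so $V_0^N=F_N(G)$. Also $V_0=F_\infty(G)$.

The function $V_\ell^N$ depends on $\Phi^\ell$ in two ways. As an argument of $G$, the dependence is $\Lambda$-Lipschitz. As the covariance of layer $\ell+1$, it is controlled by Proposition 6. So $V_\ell^N$ is continuous in $\Phi^\ell$ and satisfies (10), uniformly in the earlier kernels.

Let $r_0=1$ and $r_\ell=\kappa(1+r_{\ell-1})\sqrt{5+4B}$. Let $e_\ell$ be the supremum of $|V_\ell^N-V_\ell|$ over tuples with $\tau(\Phi^\ell)\le r_\ell$.

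For a function with values in $[0,B]$, the infimum defining $T$ may be restricted to kernels with $I(\Phi\mid\Phi^{\ell-1})\le B$. If $\tau(\Phi^{\ell-1})\le r_{\ell-1}$, Lemma 5(c) shows that these kernels have $\tau(\Phi)\le r_\ell$. Hence

$$
|V^N_{\ell-1}-V_{\ell-1}|\le|T_NV^N_\ell-TV^N_\ell|+|TV^N_\ell-TV_\ell|\le C\varepsilon_N+e_\ell,
$$

where we used Proposition 7. Since $e_L=0$, we obtain $e_0\le LC\varepsilon_N$. ∎

### D.2. Proof of Theorem 2

**The kernel machine is stable.** Comparison with $f=0$ gives $0\le G_0\le\gamma_0^2b$ and $\sum_\mu l_\mu(f_\Phi(x_\mu))\le P$. A nonnegative function with $l''\le1$ satisfies $(l')^2\le2l$. So the coefficient vector $\alpha=\beta\Delta$ satisfies $|\alpha|^2\le2\beta^2P$.

Let $\Phi'$ be a second kernel, with coefficients $\alpha'$. Note that $\|\Phi_{\rm tr}-\Phi'_{\rm tr}\|_{\rm op}\le2P\|\Phi-\Phi'\|$. Bounding each loss from below by its tangent at $f_\Phi(x_\mu)$ gives

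$$
G_0(\Phi')\ge G_0(\Phi)-\tfrac{\gamma_0^2}2\,\alpha^\top(\Phi'_{\rm tr}-\Phi_{\rm tr})\alpha .
$$

By symmetry, $G_0$ is $2\gamma_0^2b^2$-Lipschitz.

By the mean value theorem, there is a diagonal matrix $\Omega$ with entries in $[0,1]$ such that

$$
(\mathrm{Id}+\beta\Omega\Phi'_{\rm tr})(\alpha-\alpha')=-\beta\Omega(\Phi_{\rm tr}-\Phi'_{\rm tr})\alpha .
$$

The matrix $(\mathrm{Id}+\beta\Omega\Phi'_{\rm tr})^{-1}\Omega$ equals $\Omega^{1/2}(\mathrm{Id}+\beta\Omega^{1/2}\Phi'_{\rm tr}\Omega^{1/2})^{-1}\Omega^{1/2}$, so its operator norm is at most one. Thus $|\alpha-\alpha'|\le2b\|\Phi-\Phi'\|\,|\alpha|$.

For any matrix $E$, Cauchy–Schwarz gives $\|\sum_\mu E(\cdot,x_\mu)\alpha_\mu\|\le\sqrt{2P}\,|\alpha|\,\|E\|$. Therefore

$$
\|f_\Phi-f_{\Phi'}\|\le2b\,(1+2b\|\Phi'\|)\,\|\Phi-\Phi'\| .
\tag{19}
$$

**Integrating out the readout.** Fix the hidden weights. Put $a(x)=\phi(h^L(x))/\sqrt N$ and $\Phi=\Phi_N^L$, and change variables by

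$$
w=\gamma_0\sqrt N\sum_\mu\alpha_\mu a(x_\mu)+g .
$$

Then $f_N=f_\Phi+\zeta$, where $\zeta(x)=g\cdot a(x)/(\gamma_0\sqrt N)$. The terms linear in $g$ cancel, and

$$
\tfrac12|w|^2+\beta\gamma_0^2N\sum_\mu l_\mu(f_N(x_\mu))=NG_0(\Phi)+\tfrac12|g|^2+\mathcal R,\qquad0\le\mathcal R\le\frac\beta2\sum_\mu(g\cdot a(x_\mu))^2 .
$$

For standard Gaussian $g$, the mean of $\mathcal R$ is at most $b\,\tau(\Phi)^2$.

Let $Q_0$ be the law under which the hidden weights follow the prior tilted by $e^{-NG_0(\Phi_N^L)}$, and $g$ is an independent standard Gaussian. By Appendix A.3, $\mathbb E_{Q_0}\mathcal R\le C$. Jensen's inequality gives

$$
e^{-C}\le Z_N\,e^{NF_N(G_0)}=\mathbb E_{Q_0}e^{-\mathcal R}\le1 .
$$

Together with Theorem 1, this proves (i). It also shows that the posterior has density at most $e^C$ with respect to $Q_0$. Put $u'=u+C$. For (ii), it now suffices to find three events, each of $Q_0$-probability at least $1-e^{-u'}$, on whose intersection the conclusion holds.

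**The three events.** Define

$$
\mathcal E(\boldsymbol\Phi)=\min\Big\{1,\ \inf_{\boldsymbol\Phi'}\big[S(\boldsymbol\Phi')-S_\star+\|\boldsymbol\Phi-\boldsymbol\Phi'\|\big]\Big\}.
$$

This function is $1$-Lipschitz, and $0\le\mathcal E\le S-S_\star$. Hence $F_\infty(G_0+1-\mathcal E)\ge S_\star+1$. Applying Theorem 1 to $G_0+1-\mathcal E$ and to $G_0$ gives

$$
\mathbb E_{Q_0}e^{N\mathcal E(\boldsymbol\Phi_N)}\le e^{CN\varepsilon_N}.
$$

The three events are as follows.

1. $\mathcal E(\boldsymbol\Phi_N)\le t$, where $t=C\varepsilon_N+u'/N$. This follows from Markov's inequality.
2. $\sum_\ell\tau(\Phi_N^\ell)^2\le C$. This follows from (7), since $u'\le(1+C)N$.
3. $\|\zeta\|\le\tau(\Phi_N^L)(1+\sqrt{2u'})/(\gamma_0\sqrt N)$. This follows from Gaussian concentration in $g$.

Suppose that all three hold. If $t<1$, there is a tuple $\boldsymbol\Phi$ with $S(\boldsymbol\Phi)-S_\star+\|\boldsymbol\Phi_N-\boldsymbol\Phi\|\le2t$. If $t\ge1$, take any $\boldsymbol\Phi$ with $S(\boldsymbol\Phi)\le S_\star+1$. Lemma 5(c) and the second event then give $\|\boldsymbol\Phi_N-\boldsymbol\Phi\|\le C\le Ct$.

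In both cases, (19) with $\Phi'=\Phi_N^L$ and the third event give $\|f_N-f_{\Phi^L}\|\le C(t+\sqrt{u/N})$. This proves (ii). ∎

### D.3. Fixed data

Lemma 5(c) shows that the sublevel sets of $S$ are bounded. To see that they are closed, let $K_j\to K$ and $\Phi_j\to\Phi$, with $I(\Phi_j\mid K_j)$ bounded.

Apply Lemma 5(b) with $A=K_j^{1/2}$. It gives laws $q_j$ with entropy $I(\Phi_j\mid K_j)+o(1)$ and kernel $\Phi_j+o(1)$. These laws have bounded second moments, so replacing $K_j^{1/2}$ by $K^{1/2}$ changes their kernels by $o(1)$. Lemma 5(a) and the lower semicontinuity of $I(\cdot\mid K)$ give $I(\Phi\mid K)\le\liminf_jI(\Phi_j\mid K_j)$.

## E. Proof of Theorem 3

Here $L=1$, and we write $\Phi_N=\Phi_N^1$.

### E.1. The activation tanh

Take $16N$ orthogonal inputs with uniform weights and $\Phi^0=\mathrm{Id}$. Let $v=\mathbb E\tanh^2(g)$ for $g\sim\mathcal N(0,1)$, and put $G(\Phi)=\min\{1,\|\Phi-v\,\mathrm{Id}\|\}$. Since $v\,\mathrm{Id}=\Phi(\pi_0)$, we have $F_\infty(G)=0$.

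The kernel $\Phi_N$ has rank at most $N$, so $\|\Phi_N\|\ge\tau(\Phi_N)^2/\sqrt N$. On the other hand, $\|v\,\mathrm{Id}\|=v/(4\sqrt N)$. By Hoeffding's inequality, $\tau(\Phi_N)^2\ge v/2$ except with probability $e^{-8N^2v^2}$. Hence

$$
e^{-NF_N(G)}\le e^{-v\sqrt N/4}+e^{-8N^2v^2},
$$

which proves (i).

### E.2. The activation ReLU

Fix an integer $k\ge12$ with $5/(2(k-1))\le\delta$. From now on $c$ and $C$ depend only on $k$, and $N$ is large.

**Inputs.** Let $D=k+N$. The inputs are $\sqrt D\,x$, where $x$ runs over three lists of unit vectors. Each list has total weight $1/3$, spread uniformly. The first two lists are

$$
\mathcal X_1=\{\pm e_j:j\le k\},\qquad\mathcal X_2=\{\pm e_j:k<j\le k+N\}.
$$

The third list lies on the unit sphere $\mathbb S$ of $\mathbb R^k$. For $x$ uniform on $\mathbb S$ and $u,v\in\mathbb S$, the arc-cosine formula (Cho and Saul, 2009) reads

$$
\mathbb E\,(u\cdot x)_+(v\cdot x)_+=\frac{\chi(u\cdot v)}k,\qquad\chi(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{2\pi}.
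$$

By the uniform law of large numbers, we can choose a finite list $\mathcal X_3$ whose averages match this expectation to within $1/N$, for all $u$ and $v$.

We have $\chi(0)=1/(2\pi)$, $\chi'(0)=1/4$ and $\chi''(t)=1/(2\pi\sqrt{1-t^2})$. So $\chi$ has nonnegative Taylor coefficients, and its coefficient of $t^{2j}$ is at least $cj^{-5/2}$. The same is then true of $\chi^2$.

**A critical tilt.** A neuron is $h(x)=w\cdot x$, with $w=(w',w'')\in\mathbb R^k\times\mathbb R^N$. Consider the linear functional

$$
\mathcal L(\Phi)=\frac12\sum_{x\in\mathcal X_1}\Phi(x,x)-\frac1N\sum_{x\in\mathcal X_1}\sum_{x'\in\mathcal X_2}\Phi(x,x').
$$

Its dual norm satisfies $\|\mathcal L\|\le C$. On a single neuron it takes the value

$$
U(w)=\mathcal L(\phi(h)^{\otimes2})=\tfrac12|w'|^2-r\,\|w'\|_1,\qquad r=\|w''\|_1/N .
$$

Let $p=Z^{-1}e^U\pi_0$. Integrating over $w'$ gives $Z=(2/\pi)^{k/2}\,\mathbb E_{\pi_0}r^{-k}$. Under $p$, the law of $w''$ is the Gaussian law reweighted by $r^{-k}$. Moreover $w'=\eta/r$, where $\eta$ has $k$ independent standard Laplace coordinates and is independent of $w''$.

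The volume of the $\ell^1$ ball gives

$$
\pi_0(r\le t)\le(2\pi)^{-N/2}(2Nt)^N/N!\le(3t)^N .
$$

Hence $\mathbb E_{\pi_0}[r^{-a}\mathbf 1\{r\le1/6\}]\le C2^{-N}$ for $0\le a\le k+2$. Also $\mathbb E_{\pi_0}r^{-k}\ge1$ by Jensen's inequality. Writing $\omega=|w'|^2$ and $\bar\omega=\mathbb E_p\,\omega$, we deduce that

$$
c\le Z\le C,\qquad\bar\omega\le C,\qquad H(p)\le C,\qquad p(\omega>t)\le Ce^{-c\sqrt t}\quad(t\le N).
\tag{20}
$$

**The functional.** Let $\nu$ be the uniform law on $\mathbb S$, and put

$$
\Phi_*(x,x')=\Phi(p)(x,x')+\int\big((u,0)\cdot x\big)_+\big((u,0)\cdot x'\big)_+\,d\nu(u).
$$

Lemma 5(a) gives $I(\Phi_*\mid\Phi^0)\le J$, where

$$
J=H(p)+\tfrac12=\mathcal L(\Phi_*)-\log Z\le C .
$$

Define

$$
G(\Phi)=\min\big\{J+1,\ \mathcal L(\Phi_*-\Phi)+(\|\mathcal L\|+1)\|\Phi-\Phi_*\|\big\}.
$$

This function is $C$-Lipschitz and takes values in $[0,C]$. Since $G(\Phi_*)=0$, we have $F_\infty(G)\le J$. Changing measure to $p^{\otimes N}$ gives

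$$
e^{-NF_N(G)}\le e^{-NJ}\Big(e^{-N}+\mathbb E_{p^{\otimes N}}\,e^{-N\|\Phi_N-\Phi_*\|}\Big).
\tag{21}
$$

**Moderate neurons cannot supply the extra mass.** Let $Y=\omega\mathbf 1\{\omega\le\sqrt N\}$ and $\theta=c_1N^{-1/4}$, with $c_1$ a small constant. Then $\theta Y\le c_1\sqrt Y$, so (20) gives $\mathbb E_p\,e^{\theta Y}\le1+\theta\bar\omega+C\theta^2$. By Chernoff's bound, except with $p^{\otimes N}$-probability $e^{-cN^{3/4}}$,

$$
\frac1N\sum_i\omega_i\,\mathbf 1\{\omega_i\le\sqrt N\}\le\bar\omega+\frac12 .
\tag{22}
$$

**Large neurons are too few to cover the sphere.** We claim that (22) implies $\|\Phi_N-\Phi_*\|\ge cN^{-1/4-\delta}$. Write $u=w'/|w'|$, and define two measures on $\mathbb S$:

$$
\mu_N=\frac1N\sum_i\omega_i\delta_{u_i},\qquad\mu_*=\mathbb E_p[\omega\,\delta_u]+\nu .
$$

The measure $\mu_*$ has total mass $\bar\omega+1$. Its density with respect to $\nu$ is at most $C$, because the first term has density proportional to $\|u\|_1^{-k-2}$.

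The total masses of $\mu_N$ and $\mu_*$ are the sums over $\mathcal X_1$ of the diagonal entries of $\Phi_N$ and $\Phi_*$. If they differ by more than $1/4$, then $\|\Phi_N-\Phi_*\|\ge c$, and the claim holds. Otherwise, (22) shows that the neurons with $\omega_i>\sqrt N$ carry mass at least $1/4$. Therefore

$$
\sum_i(\omega_i/N)^2\ge N^{-1/2}/4 .
$$

Take $j=\lceil N^{2/(k-1)}\rceil$. On signed measures, consider the seminorm defined by

$$
[\mu]^2=\iint(u\cdot v)^{2j}\,d\mu(u)\,d\mu(v).
$$

The integrand is nonnegative, so $[\mu_N]^2\ge N^{-1/2}/4$. On the other hand,

$$
[\mu_*]^2\le C[\nu]^2\le Cj^{-(k-1)/2}\le C/N .
$$

Hence $[\mu_N-\mu_*]\ge N^{-1/4}/4$.

On $\mathcal X_3\times\mathcal X_3$, the matrix $\Phi_N-\Phi_*$ equals $\int(u\cdot x)_+(u\cdot x')_+\,d(\mu_N-\mu_*)(u)$. Both measures have mass at most $C$, and every power of $u\cdot v$ is a positive semidefinite kernel. The choice of $\mathcal X_3$ then gives

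$$
\|\Phi_N-\Phi_*\|^2\ge\frac1{9k^2}\iint\chi(u\cdot v)^2\,d(\mu_N-\mu_*)^{\otimes2}-\frac CN\ge c\,j^{-5/2}N^{-1/2}-\frac CN .
$$

Since $5/(k-1)<1/2$, the right side is at least $cN^{-1/2-5/(k-1)}\ge cN^{-1/2-2\delta}$. This proves the claim.

Inserting the claim into (21) gives $F_N(G)\ge J+cN^{-1/4-\delta}$ for large $N$, where we may assume $\delta<1/4$. As $F_\infty(G)\le J$, part (ii) follows. ∎
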